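# PILOT SAMPLES FOR ESTIMATING THE RELATIVE EFFICIENCY OF RANK TESTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $F$ be an unknown continuous distribution function, and consider a two-sample rank test with score derivative $\psi$ against a given shift. The functional $\theta=\int\psi(F)f^2$ describes the limiting performance of the test, but it cannot be estimated uniformly in $F$. This paper finds how many observations $n$ from $F$ are needed to estimate, uniformly in $F$, the actual power at sample size $N$. The same question is answered for required sample sizes and relative efficiencies, when the required sizes are large but at most $N$. The scores are nondecreasing and absolutely continuous, and satisfy regularity conditions that allow unbounded scores and finitely many corners. The necessary and sufficient condition is $N^{1/2}\omega(n)\to0$, with $\omega$ explicit. Thus $n$ must be of larger order than $N^{1/4}$ for Wilcoxon scores, $(N/\log N)^{1/2}$ for normal scores, and $N^{1/2}$ for Savage or Winsorized Wilcoxon scores. The proofs rest on matching minimax bounds for a finite-shift version of $\theta$. For Wilcoxon scores the asymptotic minimax constant is also found.

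*Key words and phrases:* Minimax lower bound; uniform consistency; pilot sample; relative efficiency; Chernoff–Savage statistic.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a continuous distribution function (df) $F$. When $F$ has a density $f$, Ahmad and Lin (1976) estimate

$$\theta=\int\phi(x)\psi[F(x)]f^2(x)\,dx \tag{1.1}$$

by a kernel method and give conditions for consistency at a fixed $F$. Their purpose is to compare rank tests without knowledge of $F$. For that purpose one would like a sample size that is adequate for every $F$. For $\theta$ there is none, even when $\phi=\psi=1$: a mass too small to be sampled makes $\theta$ arbitrarily large if it lies on a short enough interval. However, $\theta$ is only a limiting substitute for the performance of a test against a shift of positive size. We show that this performance can be estimated uniformly, and we find the order of the sample required.

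Take $\phi=1$; other positive $\phi$ are treated in Section 5. Let $J$ be a primitive of $\psi\ge0$. Fix a shift $t>0$, a level $\alpha$ and a target power $\beta\in(\alpha,1)$. In an experiment of even size $N$, half of the observations come from $F$ and have label $\varepsilon_i=-1$. The rest come from $G(x)=F(x-t)$ and have label $\varepsilon_i=1$. With $R_i$ the ranks, the test rejects when

$$S_N(\psi)=\sum_{i=1}^N\varepsilon_iJ\Big(\frac{R_i}{N+1}\Big)>z_\alpha AN^{1/2}. \tag{1.2}$$

Here $z_\alpha=\Phi^{-1}(1-\alpha)$, and $A^2$ is the variance of $J(U)$ for $U$ uniform on $(0,1)$. Let $\Pi_N(F)$ be the power. The *required sample size* $\nu(F)$ is the smallest even $N$ from which on the power is at least $\beta$. The *relative efficiency* of test 1 with respect to test 2 is $\mathrm{RE}(F)=\nu_2(F)/\nu_1(F)$.

Put $H=(F+G)/2$, and define $D$ on $[0,1]$ by $D(H(x))=[F(x)-G(x)]/2$ and $D(0)=D(1)=0$. Then

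$$0\le D(u)\le\min(u,1-u),\qquad |D(u)-D(v)|\le|u-v|.$$

The variable $H(X)$ has df $u+D(u)$ under $F$ and $u-D(u)$ under $G$. The finite-shift counterpart of (1.1) is

$$\mu=\mu(F)=\int_0^1D\psi\,du=\tfrac12\int\psi[H(x)]\,[F(x)-F(x-t)]\,dH(x). \tag{1.3}$$

For example, $2\mu/t\to\theta$ as $t\to0$ if $\psi$ is bounded and continuous and $f\in L^2$.

Throughout, $\psi$ is not almost everywhere zero, $\Gamma\subset[0,1]$ is a finite set containing $0$ and $1$, and $d(u)$ is the distance from $u$ to $\Gamma$. We write $\Gamma^\circ=\Gamma\cap(0,1)$. The positive constants $c$, $C$ and the large integer $m_0$ depend only on $\psi$. The conditions on the scores are as follows.

(i) $\psi$ is continuously differentiable off $\Gamma$, and $|\psi'(u)|\le C\psi(u)/d(u)$.

(ii) For some $\gamma<3/2$ and all sufficiently small $0<x\le y$, we have $\psi(x)\le C(y/x)^\gamma\psi(y)$ and $\psi(1-x)\le C(y/x)^\gamma\psi(1-y)$.

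(iii) For each $e\in\Gamma^\circ$ there is $\lambda_e>-1$ such that $x^{-\lambda_e}\psi(e\pm x)$ has finite limits $c_e^\pm$ as $x\downarrow0$. The limits are not both zero, and they differ if $\lambda_e=0$.

The exponent $3/2$ is that of Chernoff and Savage (1958). Define

$$\omega(m)=\frac{M(m)}{m^2}+\sum_{e\in\Gamma^\circ}m^{-1-\lambda_e/2},\qquad M(m)=\max_{d(u)\ge1/m}\psi(u). \tag{1.4}$$

The conditions imply that $\|\psi\|_*=\int_0^1[u(1-u)]^{1/2}|\psi|\,du$ is finite. They also imply that, for a constant $K$,

$$\omega(m)=o(m^{-1/2}),\qquad \omega(m)\le(m'/m)^K\omega(m')\quad(m_0\le m\le m'). \tag{1.5}$$

The main result is that, under (i)–(iii), the power $\Pi_N(F)$ has a uniformly consistent estimate if and only if $N^{1/2}\omega(n)\to0$. Some special cases follow.

| Scores | $\psi(u)$ | Order of $\omega(n)$ | $n$ must be of larger order than |
|---|---|---|---|
| Wilcoxon | $1$ | $n^{-2}$ | $N^{1/4}$ |
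| Signed quadratic | $\lvert u-\frac12\rvert$ | $n^{-3/2}$ | $N^{1/3}$ |
| Normal | $1/\Phi'(\Phi^{-1}(u))$ | $n^{-1}(\log n)^{-1/2}$ | $(N/\log N)^{1/2}$ |
| Savage | $1/(1-u)$ | $n^{-1}$ | $N^{1/2}$ |
| Winsorized Wilcoxon | $1_{[a,1-a]}(u)$, $0<a<\frac12$ | $n^{-1}$ | $N^{1/2}$ |
| Power tails | $[u(1-u)]^{-\gamma}$, $0\le\gamma<\frac32$ | $n^{\gamma-2}$ | $N^{1/(4-2\gamma)}$ |

The estimate that attains these bounds depends on an integer $m$ with $m_0\le m\le n$. Put

$$\rho(u,v)=m^{1/2}\big|\arcsin\sqrt u-\arcsin\sqrt v\big|,\qquad \rho(u)=\min_{e\in\Gamma}\rho(u,e),$$

and write $\psi=\psi_1+\psi_2$, where $\psi_2(u)=\psi(u)\min\{1,(\rho(u)-1)_+\}$. Take four disjoint blocks of $\ell=2\lfloor n/8\rfloor$ observations.

1. Add $t$ to half of the first block and compute $S_\ell(\psi_1)$.
2. With $\hat F$ the empirical df of the second block, put $\hat H(x)=[\hat F(x)+\hat F(x-t)]/2$.
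3. Add $t$ to each member of the third block independently with probability $\frac12$. This gives a sample $Z_1,\dots,Z_\ell$ from $H$.
4. Call the fourth block $Y_1,\dots,Y_\ell$.

The estimate is

$$\hat\mu=\frac{S_\ell(\psi_1)}{\ell}+T,\qquad T=\frac1{2\ell^2}\sum_{i,j}\psi_2[\hat H(Z_i)]\,1\{0\le Z_i-Y_j<t\}. \tag{1.6}$$

Here $2T/t$ is a split-sample form of the Ahmad–Lin estimate, with a rectangular kernel whose window equals the shift. Near $\Gamma$ it is replaced by a rank statistic of shifted data, in the spirit of Sen (1966).

Bickel and Ritov (1988) found the best rates for $\int f^2$ under smoothness bounds; see also Giné and Nickl (2008). Donoho (1988) and Ritov and Bickel (1990) gave negative results in the absence of such bounds. Noether (1987), Collings and Hamilton (1988), Hamilton and Collings (1991), and Happ, Bathke and Brunner (2019) gave sample size formulas and pilot-based procedures. To our knowledge, neither uniform guarantees nor lower bounds on the pilot size are available for these problems. The closest results concern $\sum p_i^2$ for a discrete distribution. There, relative error $\epsilon$ requires of order $\epsilon^{-2}(\sum p_i^2)^{-1/2}$ observations in the worst case (Acharya, Orlitsky, Suresh and Tyagi (2017); Batu and Canonne (2017)). The Wilcoxon exponent $1/4$ is the continuous counterpart of that result, and the device of perturbing one concentrated mass appears there too. The dependence on the scores has no counterpart there, since it comes from the position of the mass in the ordering.

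Section 2 bounds the risk of $\hat\mu$. Section 3 proves a matching lower bound and finds the constant for Wilcoxon scores. Section 4 derives the criteria for power, sample size and relative efficiency. Section 5 contains some remarks.

## 2. Uniform Consistency of the Estimate

Put $W(u)=\psi_2[\hat H(H^{-1}(u))]$. Then $\hat\mu-\mu=I_1+I_2+I_3$, where

$$I_1=\frac{S_\ell(\psi_1)}\ell-\int_0^1D\psi_1,\qquad I_2=\int_0^1D\,(W-\psi_2),\qquad I_3=T-\int_0^1DW.$$

We write $\|\cdot\|_2$ for the root mean square of a random variable.

**THEOREM 2.1.** *Assume (i)–(iii). For all $n\ge m\ge m_0$, all $t>0$ and all continuous $F$,*

$$E(\hat\mu-\mu)^2\le C\,\frac mn\,[\mu+\omega(m)]^2. \tag{2.1}$$

**PROOF.** Put $s=(m/n)^{1/2}$ and $B=\mu+\omega(m)$. We show that each $\|I_j\|_2\le CsB$, using Lemmas 2.2 and 2.3 below. Let $w$ be the function in Lemma 2.3.

For $I_1$, Lemma 2.2 and (2.6) give $\|I_1\|_2\le3\ell^{-1/2}\|\psi_1\|_*\le Cs\,\omega(m)$.

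For $I_2$, Minkowski's inequality, (2.3) and (2.5) give $\|I_2\|_2\le Cs\int Dw\le CsB$.

For $I_3$, note that $U_i=H(Z_i)$ and $V_j=F(Y_j)$ are independent uniform variables. Given the second block, $T$ is almost surely the two-sample U-statistic in these variables with kernel $\frac12W(u)1\{|u-v|\le D(u)\}$. Its conditional mean is $\int DW$. Apply the variance formula for such a statistic, and then average over $W$, using $\|W(u)\|_2\le Cw(u)$ and Minkowski's inequality. This gives

$$EI_3^2\le\frac C{n^2}\int_0^1w^2D+\frac Cn\int_0^1w^2D^2+\frac Cn\int_0^1r^2, \tag{2.2}$$

where $r(v)=\int_0^1w(u)1\{|u-v|\le D(u)\}\,du$. By (2.4) and (2.5), the first term is at most $Cs^4B^2$.

Next, $w(u)D(u)\le CmB$ for all $u$. If $D(u)\le1/m$, this follows from (2.4). Otherwise $D\ge D(u)/2$ and $w\ge cw(u)$ on the interval of length $1/m$ centered at $u$, and it follows from (2.5). Hence the second term of (2.2) is at most $Cs^2B^2$.

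Finally, separating $|u-v|\le1/m$ from $|u-v|>1/m$ gives

$$r(v)\le\frac2m\sup w+m\int_0^1Dw\le CmB.$$

Since $\int r=2\int Dw\le CB$, the third term is also at most $Cs^2B^2$. $\square$

The first lemma is a mean-square form of an inequality of Hoeffding (1973).

**LEMMA 2.2.** *For any $\psi$, of either sign, with $\|\psi\|_*<\infty$, and any even $N$,*

$$\Big\|S_N(\psi)-N\int_0^1D\psi\Big\|_2\le3N^{1/2}\|\psi\|_*.$$

**PROOF.** Let $k(u)=\lfloor(N+1)u\rfloor$. Since $\sum\varepsilon_i=0$,

$$S_N(\psi)=-\int_0^1\sum_i\varepsilon_i1\{R_i\le k(u)\}\,\psi(u)\,du.$$

Let $U_i$ be the value of $H$ at the $i$th observation. The sets $\{i:R_i\le k(u)\}$ and $\{i:U_i\le u\}$ are nested. Replacing the first by the second therefore changes the inner sum by at most $|k(u)-\sum1\{U_i\le u\}|$.

The variables $\sum1\{U_i\le u\}$ and $-\sum\varepsilon_i1\{U_i\le u\}$ have means $Nu$ and $ND(u)$, and variances at most $Nu(1-u)$. Also

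$$-\min(1-u,\,Nu)\le k(u)-Nu\le\min(u,\,N(1-u)),$$

so $|k(u)-Nu|\le[Nu(1-u)]^{1/2}$. Add the three bounds and apply Minkowski's inequality. $\square$

**LEMMA 2.3.** *Assume (i)–(iii), and let $n\ge m\ge m_0$. There is a function $w\ge\psi_2$, depending only on $\psi$ and $m$, such that*

$$\|W(u)-\psi_2(u)\|_2\le C(m/n)^{1/2}w(u), \tag{2.3}$$

$$\sup w\le Cm^2\omega(m),\qquad w(v)\le Cw(u)\ \text{ if }|u-v|\le1/m, \tag{2.4}$$

$$\int_0^1Dw\le C[\mu+\omega(m)]. \tag{2.5}$$

*Moreover,*

$$\|\psi_1\|_*\le Cm^{1/2}\omega(m). \tag{2.6}$$

**PROOF.** We use the elementary bounds

$$m^{1/2}|u-v|\le\rho(u,v)\le\tfrac\pi2(m|u-v|)^{1/2}. \tag{2.7}$$

In addition, $\rho(u,e)\ge(m|u-e|)^{1/2}$ for $e\in\{0,1\}$, and $\rho(u,e)\le Cm^{1/2}|u-e|$ for $e\in\Gamma^\circ$.

In the coordinate $y=m^{1/2}\arcsin\sqrt u$ we have $du/dy=2[u(1-u)/m]^{1/2}$. Thus (i) gives

$$|d\psi/dy|\le C_1\psi(u)/\rho(u), \tag{2.8}$$

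with $C_1$ independent of $m$. Put $q=C_1+6$ and

$$w(u)=\sup_{v:\,\rho(v)\ge1}\psi(v)[1+\rho(u,v)]^{-q}.$$

Clearly $w\ge\psi_2$.

*Proof of (2.4).* If $\rho(v)\ge1$, then $d(v)\ge c/m$, so $\psi(v)\le CM(m)$ by (i). This gives the first assertion. The triangle inequality gives $w(v)\le w(u)[1+\rho(u,v)]^q$, and the second follows from (2.7).

*Proof of (2.3).* By (2.8), $|d\psi_2/dy|\le C\psi\,1\{\rho\ge1\}$. Hence

$$|\psi_2(v)-\psi_2(u)|\le Cw(u)\,\rho(u,v)[1+\rho(u,v)]^q. \tag{2.9}$$

The variable $V=\hat H(H^{-1}(u))$ is an average of $\ell$ independent $[0,1]$-valued variables with mean $u$. By Hoeffding (1963, Theorem 1), its tail probability beyond $v$ is at most $e^{-\ell\,\mathrm{kl}(v,u)}$, where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. By Jensen's inequality,

$$\mathrm{kl}(v,u)\ge-2\log\big[\sqrt{uv}+\sqrt{(1-u)(1-v)}\big]=-2\log\cos\frac{\rho(u,v)}{m^{1/2}}\ge\frac{\rho(u,v)^2}m.$$

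Thus $P\{\rho(u,V)>x\}\le2e^{-\ell x^2/m}$. Since $\ell\ge n/8\ge m/8$, (2.3) follows from (2.9).

*Proof of (2.5).* Put $h=m^{-1/2}$, and let $\bar\psi_e$ be the largest value of $\psi$ at a point with $\rho(u,e)=1$. Then $\bar\psi_e\le CM(m)$, and $\bar\psi_e\le Ch^{\lambda_e}$ for $e\in\Gamma^\circ$.

Let $\rho(v)\ge1$, and choose $e\in\Gamma$ with $\rho(v,e)=\rho(v)$. If $\rho(u,v)\le\rho(v)/2$, integrating (2.8) gives $\psi(v)\le C\psi(u)$. Otherwise $\rho(u,e)\le3\rho(u,v)$, and integrating (2.8) gives

$$\psi(v)\le\bar\psi_e\,\rho(v)^{C_1}\le\bar\psi_e[2\rho(u,v)]^{C_1}.$$

Consequently

$$w(u)\le C\psi(u)+C\sum_{e\in\Gamma}\bar\psi_e[1+\rho(u,e)]^{-6}.$$

Integrate this against $D$. The first term contributes $C\mu$. The term $e=0$ contributes at most

$$CM(m)\int_0^1u\,(1+\sqrt{mu})^{-6}du\le CM(m)/m^2,$$

and so does $e=1$. For $e\in\Gamma^\circ$, the bound $D(u)\le D(e)+|u-e|$ shows that the contribution is at most $Ch^{1+\lambda_e}[D(e)+h]$. By (iii), on at least one side of $e$ we have $\psi\ge ch^{\lambda_e}$ for $h\le|u-e|\le2h$. Hence $\mu\ge ch^{1+\lambda_e}[D(e)-2h]$. Since $h^{2+\lambda_e}\le\omega(m)$, (2.5) follows.

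*Proof of (2.6).* The function $\psi_1$ lies between $0$ and $\psi$. It vanishes except within $4/m$ of $\{0,1\}$ and within $2h$ of $\Gamma^\circ$. By (ii), the two ends contribute at most $Cm^{-3/2}M(m)$ to $\|\psi_1\|_*$. By (iii), each $e\in\Gamma^\circ$ contributes at most $Ch^{1+\lambda_e}$. $\square$

## 3. Optimality of the Estimate

The two parts of $\omega$ correspond to two obstacles. A sample of size $m$ cannot weigh a cluster of mass $1/m$ accurately. It also cannot locate a cluster at an interior quantile more closely than $m^{-1/2}$.

**THEOREM 3.1.** *Assume (i)–(iii). For all $n\ge m\ge m_0$ and $t>0$ there are df's $F_0,F_1$ with bounded densities such that*

$$\mu(F_j)\le C\omega(m),\qquad|\mu(F_1)-\mu(F_0)|\ge c\Big(\frac mn\Big)^{1/2}\omega(m),\qquad\chi^2(F_1,F_0)\le\frac Cn. \tag{3.1}$$

*Consequently, with the infimum over all estimates based on $n$ observations and the supremum over all continuous $F$,*

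$$c\,\frac mn\le\inf_{\tilde\mu}\sup_F\frac{E(\tilde\mu-\mu)^2}{[\mu+\omega(m)]^2}\le C\,\frac mn. \tag{3.2}$$

**PROOF.** Suppose that $F$ has a uniform component on an interval of length $L\ge t$, at distance at least $t$ from all its other mass. Let $[a,b]$ be the range of $F$ on that interval. Direct calculation gives

$$D(u)=\min\Big\{u-a,\ b-u,\ \frac{(b-a)t}{2L}\Big\},\qquad a\le u\le b. \tag{3.3}$$

Let $P_-,P_0,P_+$ be uniform on $[-t-L,-t]$, $[0,t]$ and $[2t,2t+L]$. For $j=0,1$ put

$$F_j=a_jP_-+(b_j-a_j)P_0+(1-b_j)P_+. \tag{3.4}$$

By (3.3) and dominated convergence, as $L\to\infty$,

$$\mu(F_j)\to\Lambda_j=\int_{a_j}^{b_j}\min(u-a_j,\,b_j-u)\,\psi(u)\,du.$$

The divergence $\chi^2(F_1,F_0)$ equals that of the two vectors of weights, whatever $L$ is. It therefore suffices to obtain (3.1) with $\Lambda_j$ in place of $\mu(F_j)$. Put $s=(m/n)^{1/2}$.

Suppose first that $M(m)/m^2$ is the largest term in (1.4). Let $u_*$ attain the maximum $M(m)$, and take

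$$a_0=a_1=u_*-\frac1{2m},\qquad b_0=u_*,\qquad b_1=u_*+\frac s{2m}.$$

By (i), $cM(m)\le\psi\le CM(m)$ on $[a_0,b_1]$. The triangular function in $\Lambda_1$ dominates the one in $\Lambda_0$, and their areas differ by at least $s/(8m^2)$. This gives the first two assertions of (3.1). Since $1-u_*\ge1/m$,

$$\chi^2=\Big(\frac s{2m}\Big)^2\Big(2m+\frac1{1-u_*}\Big)\le\frac1n.$$

Suppose next that the largest term is $h^{2+\lambda}$, where $h=m^{-1/2}$ and $\lambda=\lambda_e$. Put

$$Q_h(x)=\int(1-|y-x|)_+\,h^{-\lambda}\psi(e+hy)\,dy.$$

By (iii), $h^{-\lambda}\psi(e+hy)$ converges locally in $L^1$ to $\eta(y)=c_e^{\pm}|y|^\lambda$, where the sign is that of $y$. Hence $Q_h$ is locally bounded uniformly in small $h$, and

$$Q_h'(x)\to\int_x^{x+1}\eta-\int_{x-1}^x\eta$$

locally uniformly. The limit is continuous. It is nonzero at $x_0=0$ if $\lambda=0$, and at one of $x_0=\pm2$ otherwise. So for some $\kappa>0$ and all large $m$, the derivative $Q_h'$ has constant sign and modulus at least $c$ on $[x_0,x_0+\kappa]$.

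Let $[a_j,b_j]$ have length $2h$ and center $e+h(x_0+j\kappa s)$. Then $\Lambda_j=h^{2+\lambda}Q_h(x_0+j\kappa s)$, which gives the first two assertions of (3.1). The middle weight is the same for both df's, so

$$\chi^2=(\kappa sh)^2\Big(\frac1{a_0}+\frac1{1-b_0}\Big)\le\frac Cn.$$

In either case the Kullback–Leibler divergence between the laws of the two samples is at most $C$. Therefore (Tsybakov (2009), Lemma 2.6)

$$\text{the two error probabilities of any test of $F_0$ against $F_1$ sum to at least }\tfrac12e^{-C}. \tag{3.5}$$

Together with (3.1), this gives the lower bound in (3.2). The upper bound is Theorem 2.1. $\square$

For Wilcoxon scores, (1.3) gives $4\mu=\tau(F)$, where $\tau(F)=P(|X_1-X_2|\le t)$. In this case a single cluster is asymptotically least favorable, including the constant.

**THEOREM 3.2.** *If $p\to0$ and $np\to\infty$, then*

$$\inf_{\tilde\tau}\ \sup_{F:\,\tau(F)\le p^2}E(\tilde\tau-\tau)^2\sim\frac{4p^3}n.$$

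*The bound is attained by the proportion $\hat\tau$ of pairs $i<j$ with $|X_i-X_j|\le t$.*

**PROOF.** Put $g(x)=P(|X_1-x|\le t)$. The estimate $\hat\tau$ is unbiased. By the variance formula for U-statistics and Lemma 3.3 below,

$$\operatorname{Var}\hat\tau\le\frac4nEg^2(X_1)+\frac{2\tau}{n(n-1)}\le\frac{4p^3}n(1+o(1)).$$

For the lower bound, fix a small $\epsilon>0$ and consider $yP_0+(1-y)P_+$ with $(1-2\epsilon)p\le y\le(1-\epsilon)p$. Here $\tau=y^2+(1-y)^2\tau(P_+)$, and we choose $L$ so that $\tau(P_+)=o(p^2)$. Give $y$ a smooth prior that vanishes at the endpoints and has Fisher information $\mathcal I=O((\epsilon p)^{-2})=o(n/p)$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by

$$\frac{[E\,d\tau/dy]^2}{nE[y^{-1}(1-y)^{-1}]+\mathcal I}\ \ge\ (1-2\epsilon)^3\,\frac{4p^3}n\,(1-o(1)).$$

Now let $\epsilon\downarrow0$. $\square$

**LEMMA 3.3.** *For every $F$ and $t$, $Eg^2(X_1)\le\tau^{3/2}$.*

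**PROOF.** Call two points close if they are within $t$ of each other. Given $x_1\le\dots\le x_r$, let $d_i$ count the points close to $x_i$, including itself. Put $P=\sum d_i$ and $Q=\sum d_i^2$. We prove $Q\le P^{3/2}$ by induction on $r$, starting from the empty set. Let $P',Q'$ be the values after $x_1$ is deleted.

The $b=d_1$ points close to $x_1$ are close to one another. Let $k$ be the number of close unordered pairs with exactly one member in this group. The $d_i$ in the group sum to $b^2+k$, so

$$P-P'=b^2-(b-1)^2,\qquad Q-Q'=b^3-(b-1)^3+2k.$$

If $k>0$, these pairs involve at least $k/(b-1)$ points outside the group. Those points lie in $(x_1+t,x_1+2t]$, so they too are close to one another. Whether or not $k>0$, it follows that $P-b^2\ge2k+k^2/x^2$ for $b-1<x\le b$. Therefore

$$P^{3/2}-P'^{3/2}=3\int_{b-1}^bx\,(x^2+P-b^2)^{1/2}dx\ge3\int_{b-1}^b(x^2+k)\,dx\ge Q-Q'.$$

This completes the induction. For a sample of size $r\to\infty$ from $F$, the law of large numbers gives $P/r^2\to\tau$ and $Q/r^3\to Eg^2(X_1)$. $\square$

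## 4. Estimation of Power and Relative Efficiency

In this section $N\to\infty$ through even integers, $n=n(N)\to\infty$, and all estimates are based on $n$ observations from $F$. Put $z=z_\alpha+\Phi^{-1}(\beta)>0$.

**THEOREM 4.1.** *Assume (i)–(iii). The following are equivalent.*

(a) *$N^{1/2}\omega(n)\to0$.*

(b) *There are estimates $\hat\Pi_N$ with $\sup_FE|\hat\Pi_N-\Pi_N(F)|\to0$, the supremum being over all continuous $F$.*

(c) *There are estimates $\hat\nu_N$ such that $\hat\nu_N/\nu(F_N)\to1$ in probability for every sequence of continuous df's with $\nu(F_N)\to\infty$ and $\nu(F_N)\le N$.*

**PROOF.** We use Lemma 4.3 below, which expresses $\Pi_N$ and $\nu$ in terms of $\mu$.

Assume (a). By (1.5) we can choose $m\to\infty$ with $m/n\to0$ and $N^{1/2}\omega(m)\le1$ for large $N$. Theorem 2.1 then gives, uniformly in $F$,

$$N^{1/2}(\hat\mu-\mu)=o_p(1+N^{1/2}\mu). \tag{4.1}$$

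Take $\hat\Pi_N=\Phi(N^{1/2}\hat\mu/A-z_\alpha)$. Along any sequence for which $N^{1/2}\mu$ converges in $[0,\infty]$, $\hat\Pi_N$ converges in probability to the limit of $\Pi_N$. This proves (b). For a sequence as in (c), Lemma 4.3 shows that $N^{1/2}\mu$ is bounded away from zero. So $\hat\mu/\mu\to1$ in probability by (4.1), and $\hat\nu_N=(zA/\hat\mu)^2$ satisfies (c).

Suppose that (a) fails, so that $N^{1/2}\omega(n)\ge c_0>0$ along a subsequence. Let $m$ be the largest integer with $N^{1/2}\omega(m)\ge c_0$. By (1.5), $m\ge n$ and $N^{1/2}\omega(m)\le2^Kc_0$. Take the weights in (3.4) that were constructed for sample size $m$, that is, with $s=1$. Since $n\le m$, (3.5) holds for $n$ observations.

Along a further subsequence, both intervals $[a_j,b_j]$ shrink to one point $u_\infty$, and

$$N^{1/2}\Lambda_j\to x_j<\infty,\qquad x_0\ne x_1.$$

If $L$ grows fast enough, then $\Pi_N(F_j)\to\Phi(x_j/A-z_\alpha)$. An estimate satisfying (b) would give a test contradicting (3.5). So (b) fails.

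For (c) we must also arrange that $\nu\le N$. Let $\zeta\ge0$ be a step function on $[0,1]$ that vanishes near $0$, $1$ and $u_\infty$. Split $[0,a_0]$ and $[b_0,1]$ into the intervals $I$ on which $\zeta$ is constant. Replace $P_-$ and $P_+$ by mixtures with one uniform component for each $I$. The components are placed in order, at distance at least $t$ from each other and from $[0,t]$, and are weighted so that each has mass $|I|$ under $F_0$. If $\zeta>0$ on $I$, the component has length $t|I|N^{1/2}/(2\zeta)$. Otherwise it is so long that it contributes $o(N^{-1/2})$ to both $\mu(F_j)$.

This leaves $\chi^2$, and hence (3.5), unchanged. Passing from $F_0$ to $F_1$ changes the mass and quantile range of each component with $\zeta>0$ by $o(1)$. Thus (3.3) gives

$$N^{1/2}\mu(F_j)=N^{1/2}\Lambda_j+\int_0^1\zeta\psi+o(1),\qquad j=0,1. \tag{4.2}$$

Choose $\zeta$ with $B=\int\zeta\psi>zA$. By Lemma 4.3, $\nu(F_j)/N\to[zA/(x_j+B)]^2$. These limits are distinct and lie in $(0,1)$, so (c) would contradict (3.5). $\square$

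One might hope that a ratio of sample sizes is easier to estimate than the sizes themselves. The next theorem shows that it is not.

**THEOREM 4.2.** *Let $\psi^{(1)}$ and $\psi^{(2)}$ satisfy (i)–(iii) and not be proportional almost everywhere. Let $\omega_1,\omega_2$ be given by (1.4). The following are equivalent.*

(a) *$N^{1/2}[\omega_1(n)+\omega_2(n)]\to0$.*

(b) *There are estimates such that $\widehat{\mathrm{RE}}_N/\mathrm{RE}(F_N)\to1$ in probability for every sequence of continuous df's with $\nu_i(F_N)\to\infty$ and $\nu_i(F_N)\le N$, $i=1,2$.*

**PROOF.** Theorem 4.1 shows that (a) implies (b). Suppose that (a) fails. Choose $m$ as in the preceding proof, with $\omega_1+\omega_2$ in place of $\omega$. By symmetry we may assume $\omega_1(m)\ge\omega_2(m)$ along the subsequence. Use the df's $F_0,F_1$ constructed for $\psi^{(1)}$, with the long components long enough for both scores. Then (4.2) holds for both scores, and both values of $\mu$ tend to zero by dominated convergence.

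Put $B_i=\int\zeta\psi^{(i)}$, and let $y_{jN}$ be the value of $N^{1/2}\Lambda_j$ for $\psi^{(2)}$. If $B_i>zA_i$ for $i=1,2$, then both sequences of df's eventually satisfy the requirements in (b), and Lemma 4.3 gives

$$\Big(\frac{\mathrm{RE}(F_1)}{\mathrm{RE}(F_0)}\Big)^{1/2}\sim\frac{x_1+B_1}{x_0+B_1}\cdot\frac{y_{0N}+B_2}{y_{1N}+B_2}. \tag{4.3}$$

As $\zeta$ varies, the pairs $(B_1,B_2)$ form a convex cone. It has nonempty interior because the scores are not proportional. It therefore contains two pairs with $B_i>zA_i$, the same $B_2$, and different $B_1$. The first factor in (4.3) is strictly monotone in $B_1$, so for at least one of these pairs (4.3) does not tend to 1. For that pair, (b) contradicts (3.5). $\square$

It remains to relate $\Pi_N$ and $\nu$ to $\mu$. The following lemma belongs to the theory of Chernoff and Savage (1958), Hájek (1968) and Hoeffding (1973). We include a proof by their method because we need uniformity over all continuous $F$.

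**LEMMA 4.3.** *Assume (i)–(iii). Then*

$$\sup_F\big|\Pi_N(F)-\Phi(N^{1/2}\mu(F)/A-z_\alpha)\big|\to0. \tag{4.4}$$

*Moreover, $\nu<\infty$ if and only if $\mu>0$. Along any sequence of such df's, $\nu\to\infty$ if and only if $\mu\to0$, and in that case $\nu\mu^2\to z^2A^2$.*

**PROOF.** For (4.4) it suffices to consider sequences along which $N^{1/2}\mu$ converges in $[0,\infty]$. If the limit is infinite, Lemma 2.2 gives $\Pi_N\to1$. Otherwise $\mu\to0$, and we show that $N^{-1/2}(S_N-N\mu)$ is asymptotically normal with mean $0$ and variance $A^2$.

Approximate $\psi$ in $\|\cdot\|_*$ by a $C^1$ function $\psi_0$ whose support $\mathcal K$ is a compact subset of $\{u\notin\Gamma:\psi(u)>0\}$. Let $J_0,A_0,\mu_0$ correspond to $\psi_0$. Minkowski's inequality gives $|A-A_0|\le\|\psi-\psi_0\|_*$. By Lemma 2.2 applied to $\psi-\psi_0$, it is enough to prove the normal limit for $\psi_0$. Since $D$ is Lipschitz, $\psi$ is bounded below near $\mathcal K$, and $\mu\to0$, we have $\delta_N=\max_{\mathcal K}D\to0$.

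With $U_i$ as in Lemma 2.2, put $\xi_j(u)=1\{U_j\le u\}-P(U_j\le u)$. Then

$$\frac{R_i}{N+1}-U_i=\frac1{N+1}\sum_{j\ne i}\xi_j(U_i)+O(N^{-1}),$$

which has mean square $O(N^{-1})$. Taylor's formula gives

$$S_N(\psi_0)=\sum_i\varepsilon_iJ_0(U_i)+\frac1{N+1}\sum_{i\ne j}\varepsilon_i\psi_0(U_i)\xi_j(U_i)+O_p(1).$$

Each term of the double sum has mean zero given $U_i$. Subtracting its conditional mean given $U_j$ makes it completely degenerate, and the degenerate terms contribute $O_p(1)$. Since $U_i$ has df $u-\varepsilon_iD(u)$, the conditional means contribute

$$-\frac N{N+1}\sum_j\int_0^1\psi_0\,\xi_j\,dD+O(1).$$

These summands are independent and centered, and integration by parts bounds each of them by a constant times $\delta_N$. So their sum is $o_p(N^{1/2})$.

Finally, $\sum\varepsilon_iJ_0(U_i)$ has bounded independent terms, mean $N\mu_0$ and variance $N(A_0^2-\mu_0^2)$, where $\mu_0\to0$. The central limit theorem proves (4.4).

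Fix $0<\epsilon<1$. By (4.4), for all $N$ beyond a value that does not depend on $F$, the power exceeds $\beta$ when $N^{1/2}\mu\ge(1+\epsilon)zA$ and is below $\beta$ when $N^{1/2}\mu\le(1-\epsilon)zA$. The assertions about $\nu$ follow. $\square$

## 5. Some Remarks

*The window.* The strong consistency theorem of Ahmad and Lin assumes that $\sup|F_n-F|$ is of smaller order than the window, where $F_n$ is the empirical df. With the window equal to a Pitman shift $t\asymp N^{-1/2}$, this requires $n/N\to\infty$. For $\phi=\psi=1$ and a nonnegative kernel $k$, their estimate is at least $k(0)/(nt)$ because of its diagonal terms. So if $k(0)>0$, it diverges at this window whenever $n=o(N^{1/2})$. The modified estimate (1.6) works as soon as $n/N^{1/4}\to\infty$. Since $\omega(n)\ge cn^{-2}$, no score satisfying (i)–(iii) allows a smaller pilot. By (1.5), each such score allows some pilot of size $o(N)$. The last row of the table shows that every exponent in $[\frac14,1)$ occurs.

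*An example near the normal distribution.* Let $t=N^{-1/2}$, and compare Wilcoxon scores with normal scores. At $F=\Phi$ the relative efficiency tends to the classical value $3/\pi$. Now mix $\Phi$ with a uniform component of weight $p=(N^{-1}\log N)^{1/2}$ on an interval of length $t$. As this interval moves to $-\infty$, $D$ converges to the triangle on $[0,p]$ followed by the normal $D$ rescaled to $[p,1]$. Place the interval so far out that the remaining error in each $\mu$ is $o(t)$.

For Wilcoxon scores the contamination changes $\mu$ by $o(t)$. For normal scores, $\psi(u)\sim u^{-1}[2\log(1/u)]^{-1/2}$ as $u\downarrow0$, so the triangle contributes $t\log2+o(t)$. With $H$ formed from $\Phi$, the rest is

$$\tfrac12(1-p)^2\int[\Phi(x)-\Phi(x-t)]\,\psi\big(p+(1-p)H(x)\big)H'(x)\,dx\sim\frac t2.$$

Here Fatou's lemma gives the lower bound. The upper bound holds because concavity of $1/\psi$ gives $(1-p)\,\psi(p+(1-p)H)\,H'\le1$. The relative efficiency therefore tends to

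$$\frac3\pi(1+2\log2)^{-2}\approx0.17,$$

rather than $0.955$. A pilot of size $(N/\log N)^{1/2}$ contains no contaminating observation with probability tending to $e^{-1}$.

*Other weights $\phi$.* Let $\phi$ be positive and continuous on an open interval carrying $F$, and suppose that $y=\int^x du/\phi(u)$ maps this interval onto the line. The alternatives generated by the flow $dx/dt=\phi(x)$ are shifts in $y$. The change of variable preserves ranks and turns (1.1) into the same functional with $\phi=1$. All of the theorems therefore apply, and $\phi(x)=x$ covers scale alternatives for positive data. We have not treated weights $\phi$ or $\psi$ that change sign, or scores $J$ with jumps, such as that of the median test.
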